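\documentclass[aps,pra,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Ed}{\mathcal{E}^{(2)}}
\newcommand{\mri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\bar{w}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hF}{\hat{F}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hU}{\hat{U}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\hV}{\hat{V}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hg}{\hat{g}}
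\newcommand{\hh}{\hat{h}}
\newcommand{\hs}{\hat{\sigma}}

\begin{document}

\title{A percolation proof that isometric tensor network optimization is free of barren plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Miao and Barthel on energy gradients of Haar-random matrix product states (MPS), tree tensor network states (TTNS), and the multiscale entanglement renormalization ansatz (MERA). The gradient variance is a weighted sum of connection probabilities in a percolation model with independent tensors. A union bound then compares every finite-range interaction to a single-site term. For MPS, the system-size independent variance follows from a geometric series. For hierarchical networks with branching ratio $b$, the probability to survive $\tau$ layers is multiplicative in $\tau$ up to constant factors. This gives the scaling $(b\eta)^\tau$, with $\eta$ the second largest eigenvalue of the doubled layer-transition channel, without diagonalizing that channel. The bounds hold for each individual tensor, each block-periodic layout, and any finite interaction range. The known values of $\eta$ follow from a one-layer inequality and, for the binary MERA, a $2\times2$ matrix.
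\end{abstract}

\maketitle

\section{Introduction}
A variational quantum algorithm has to estimate gradients from finitely many measurements. This becomes infeasible on a barren plateau, where typical gradients are exponentially small in the system size \cite{McClean}. Isometric tensor network states (TNS) avoid the problem. They include MPS with open boundaries \cite{Schollwoeck}, TTNS \cite{Shi}, and MERA \cite{Vidal,Evenbly}.

After earlier results for single local observables \cite{Liu,Zhao,Martin}, Miao and Barthel \cite{MB,BM} treated extensive translation-invariant Hamiltonians
\begin{equation}\label{eq:H}\textstyle
  \hH=\sum_i\hh_i,\qquad \Tr\hh_i=0,
\end{equation}
with finite-range terms $\hh_i$. For independent Haar-random tensors, they found that (i) the leading term of the gradient variance does not depend on the system size, (ii) in layer $\tau$ of a TTNS or MERA, it scales as $(b\eta)^\tau$ with explicit decay factors $\eta$, and (iii) it falls off algebraically in the bond dimension $\chi$. The proofs, in the 45-page Ref.~\cite{BM}, construct and diagonalize doubled transition channels network by network, and treat cross terms between different $\hh_i$ separately. For MERA, they give (ii) for a finite fraction of the tensors in a layer. General layouts are addressed by a genericity argument.

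Several other tools are available. Second moments of random circuits define a Markov chain on Pauli strings \cite{Oliveira,Harrow}, and different strings of a Hamiltonian contribute separately to variances \cite{Uvarov,Napp}. Napp wrote cost variances as random-walk probabilities \cite{Napp}, and Braccia \emph{et al.}\ contract such chains numerically \cite{Braccia}. Zhang, Liu, and Zhang bound gradient variances from below by selecting paths through the circuit \cite{Zhang}. Their bound excludes barren plateaus very generally, but it does not determine $\eta$. Closest to the picture used here, Job \emph{et al.}\ bound gradients in deep MERA circuits by following a Pauli string that either percolates through the layers or freezes on ancillas \cite{Job}.

We also start from the Markov chain on strings, for which we claim no novelty. The simplification comes from two further steps. First, we let all tensors make their random choices in advance, as in Harris' graphical representation of additive processes \cite{Harris}. The cluster of an interaction term is then the union of the clusters of its sites, so a term on $n$ sites is at most $n$ times as likely to survive as a single site. Second, any cluster shrinks to a single site within one layer with a probability that is bounded below. Together, the two facts make the survival probability sub- and supermultiplicative up to constants. Its exact exponential order then follows by an argument familiar from subcritical percolation \cite{Grimmett}.

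This proves (i)--(iii), including the explicit MPS variances and all five decay factors given for hierarchical TNS in Ref.~\cite{MB}. We use three textbook facts: an operator commuting with all $\hU\otimes\hU$ is a combination of identity and swap; a positive sequence with $a_{s+t}\le a_sa_t$ has $\lim a_t^{1/t}=\inf a_t^{1/t}$ (Fekete's lemma); and the spectral radius $\lim\|K^t\|^{1/t}$ of an entrywise nonnegative matrix $K$ is an eigenvalue of $K$ \cite{Horn}.

\section{Riemannian TNS gradients}
An isometric TNS $|\Psi\rangle$ is prepared by a sequence of tensors $u$. Each is an isometry $\hV_u$ from its input legs, of total dimension $N_1$, to its output legs, of total dimension $N=N_1N_2$. It consists of $N_1$ fixed columns of a unitary $\hU_u\in\operatorname{U}(N)$, and these unitaries are independent and Haar distributed. Every leg is the output of one tensor, and is either a physical site or the input of one later tensor. Reference states $|0\rangle$ are absorbed into the tensors they enter, so a tensor may have no inputs ($N_1=1$).

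As a function of one unitary $\hU=\hU_v$, the energy is $E(\hU)=\Tr(\hX\tU^\dag\hY\tU)$ with $\tU=\hU\otimes\id_M$. Here, $\hX$ is the state before $\hU$ acts, and $\hY$ is $\hH$ conjugated by the later tensors. As in Ref.~\cite{MB}, the Riemannian gradient and its variance are
\begin{equation}\label{eq:g}
  \hg_v=\Tr_M(\hY\tU\hX-\tU\hX\tU^\dag\hY\tU),\qquad
  \Var\hg_v=\Avg\frac1N\Tr(\hg_v^\dag\hg_v),
\end{equation}
where $\Avg$ is the Haar average over all tensors. The mean of $\hg_v$ is zero since $\hg_v$ is odd in $\hU$.

On every leg, fix a Hermitian operator basis that contains $\id$ and is orthonormal for the normalized trace. Tensor products of basis elements are called \emph{strings}. The support of a string is the set of legs where its factor is not $\id$. The $N^2$ strings $\hs_j$ on a space of dimension $N$ obey the completeness relations
\begin{equation}\label{eq:complete}\textstyle
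  \sum_j\hs_j\otimes\hs_j=N\hF,\qquad \sum_j\hs_j\hA\hs_j=N\Tr(\hA)\,\id,
\end{equation}
where $\hF$ swaps the two copies. We expand $\hH=\sum_{P}c_P\hP$ in strings and give each set $S$ of sites the weight $w(S):=\sum_{\supp\hP=S}c_P^2$.

The percolation model is the following. Independently of all other tensors, $u$ draws the string $\hB$ on its inputs with probability
\begin{equation}\label{eq:pi}
  \pi_u(\hB):=\frac{N_2-\delta_{\hB,\id}}{N^2-1},\qquad\text{where}\quad
  \sum_{\hB}\pi_u(\hB)=\frac{N_1^2N_2-1}{N^2-1}\le\frac1{N_2},
\end{equation}
and it \emph{opens} the legs in $\supp\hB$. With the remaining probability, $u$ is \emph{blocked} and opens nothing. The \emph{cluster} $\Cl(S)$ is the smallest set of tensors that contains every tensor having an output which lies in $S$ or is opened by a member of $\Cl(S)$. We call a cluster \emph{free} if none of its tensors is blocked. The symbols $\Pr$ and $\Ex$ refer to this model.

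\begin{lemma}
For any isometric TNS, Hamiltonian, and tensor $v$,
\begin{equation}\label{eq:perc}
  \Var\hg_v=2\sum_S w(S)\,p_v(S)\quad\text{with}\quad
  p_v(S):=\Pr\big[\Cl(S)\text{ is free and contains }v\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:union}
  p_v(S)\le\sum_{i\in S}p_v(\{i\}).
\end{equation}
\end{lemma}

\begin{proof}
For the strings $\hs_j$ on the outputs of $v$, let
\begin{equation*}
  \alpha_j:=-\mri\Tr(\hs_j\hg_v\hU^\dag)=\Tr\big(\hX\tU^\dag\,\mri[\hY,\hs_j]\,\tU\big),
  \quad\text{so that}\quad \Var\hg_v=\frac1{N^2}\sum_j\Avg\alpha_j^2 .
\end{equation*}
We thus have to conjugate $\hH\otimes\hH$ by two copies of each tensor, in the reverse order of preparation, with the commutators inserted at $v$. By independence, we can average one tensor at a time.

Let $\hA,\hA'$ be strings on the outputs of $u\neq v$. The average of $\hU_u^\dag\hA\hU_u\otimes\hU_u^\dag\hA'\hU_u$ is a combination of $\id$ and $\hF$. It is determined by its traces against these two operators, which are $\Tr\hA\Tr\hA'$ and $\Tr(\hA\hA')$. Restricting to the $N_1$ columns turns $\hF$ into the swap $\hF_{\rm in}$ of the inputs. Hence,
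\begin{equation}\label{eq:rule}
  \Avg\,\hV_u^\dag\hA\hV_u\otimes\hV_u^\dag\hA'\hV_u=
  \begin{cases}0,&\hA\ne\hA',\\ \id,&\hA=\hA'=\id,\\ \hQ_u,&\hA=\hA'\ne\id,\end{cases}
  \qquad
  \hQ_u:=\frac{N\hF_{\rm in}-\id}{N^2-1}=\sum_{\hB}\pi_u(\hB)\,\hB\otimes\hB,
\end{equation}
where the last step uses Eq.~\eqref{eq:complete}. At $v$, the first of the two traces vanishes because commutators are traceless. By Eq.~\eqref{eq:complete}, the second becomes
\begin{equation*}
  \frac1{N^2}\sum_j\Tr\big(\mri[\hA,\hs_j]\,\mri[\hA',\hs_j]\big)=2\Tr(\hA\hA')-\frac2N\Tr\hA\Tr\hA'.
\end{equation*}
So $v$ gives $2\hQ_v$ if $\hA=\hA'\ne\id$, and zero otherwise.

Now consider a term $\hP\otimes\hP'$ of $\hH\otimes\hH$. If the two strings differ on some site, the tensor that outputs this site annihilates the term. This removes all cross terms. If $\hP=\hP'$, the two copies carry equal strings throughout. A tensor $u$ meets a string other than $\id$ precisely if $u\in\Cl(\supp\hP)$, and it then replaces this string by $\hB$ with coefficient $\pi_u(\hB)$. When all tensors have been averaged, no legs remain, and the coefficients add up to $2p_v(\supp\hP)$. This proves Eq.~\eqref{eq:perc}.

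Finally, $\Cl(S)=\bigcup_{i\in S}\Cl(\{i\})$. If the union is free and contains $v$, then the same is true of one of the $\Cl(\{i\})$. This proves Eq.~\eqref{eq:union}.
\end{proof}

We say that an unblocked tensor with at most one input \emph{passes} if it opens an input, and \emph{stops} otherwise. For the Hamiltonians \eqref{eq:H}, $w(S)$ is translation invariant away from boundaries. Its sum over one set $S$ from each translation class is denoted by $\bw$. This is the bulk value of $\Tr\hH^2/\Tr\id$ per site, and we assume $\bw>0$.

\section{Matrix product states}
Take a left-canonical MPS on $L$ sites of dimension $d\ge2$. Tensor $\tau$ has its right bond as input, and its left bond and site $\tau$ as outputs. Apart from a fixed number $\ell_0$ of tensors at either end, all tensors have $N_1=\chi\ge2$ and $N_2=d$. By Eq.~\eqref{eq:pi}, these bulk tensors pass and stop with the probabilities
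\begin{equation}\label{eq:mps-eta}
  \eta=\frac{d(\chi^2-1)}{\chi^2d^2-1}\in\Big[\frac3{4d},\frac1d\Big)\qquad\text{and}\qquad
  \eps=\frac{d-1}{\chi^2d^2-1}.
\end{equation}
The first is the channel eigenvalue $\eta_{\rm mps}$ of Ref.~\cite{MB}.

\begin{theorem}\label{thm:mps}
If each $\hh_i$ acts on at most $R$ consecutive sites, then
\begin{equation}\label{eq:mps}
  \Var\hg_\tau=\Gamma+\Ord(\eta^\tau)+\Ord(\eta^{L-\tau})\qquad\text{with}\qquad
  \frac{2\eta^{R-1}\bw}{\chi^2d+1}\le\Gamma\le\frac{4R\,\bw}{\chi^2d+1},
\end{equation}
where $\Gamma$ and the implied constants do not depend on $L$ or $\tau$. For $R\le2$, with the bulk weights $w_1=w(\{i\})$ and $w_2=w(\{i,i+1\})$,
\begin{equation}\label{eq:mps-exact}
  \Gamma=\frac{2(\chi^2d^2-1)}{(d-1)(\chi^2d+1)^2}\,\big[w_1+(\eta+\eps)(2-\eta)\,w_2\big].
\end{equation}
\end{theorem}

\begin{proof}
Define $\Gamma$ as the sum \eqref{eq:perc} for the percolation model on an infinite chain of bulk tensors. The cluster of site $i$ is the run $i,i+1,\dotsc$ up to the first tensor that does not pass. It is free with probability $r=\eps/(1-\eta)=1/(\chi^2d+1)$. Therefore,
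\begin{equation}\label{eq:mps-p}
  p_\tau(\{i\})=\eta^{\tau-i}\,r\qquad\text{and}\qquad
  p_\tau(\{i,i+1\})=(\eta+\eps)\,\eta^{\max(\tau-i-1,\,0)}\,r
\end{equation}
for $i\le\tau$, and both vanish for $i>\tau$. Summing over $i$ gives Eq.~\eqref{eq:mps-exact}. For general $S$, Eq.~\eqref{eq:union} bounds the sum of $p_\tau$ over all translates by $Rr/(1-\eta)\le2Rr$. The translate with $\max S=\tau$ alone contributes at least $\eta^{R-1}r$. This gives the bounds on $\Gamma$.

It remains to compare with the finite chain. Let $\ell_0+R<\tau\le L-\ell_0-R$. By Eq.~\eqref{eq:union}, the sets with $\min S\le\ell_0$ contribute $\Ord(\eta^\tau)$ in both chains. The sets with $\min S>\tau$ contribute nothing. For all others, use the same bulk draws in both chains. The two clusters then coincide unless all tensors from $\max S$ to $L-\ell_0$ pass, and the probabilities for this sum to $\Ord(\eta^{L-\tau})$. For $\tau$ closer to an end, Eq.~\eqref{eq:mps} only asserts that the variance is bounded, which also follows from Eq.~\eqref{eq:union}.
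\end{proof}

For single-site terms $\hh$, we have $w_1=\Tr(\hh^2)/d$ and $w_2=0$, and Eq.~\eqref{eq:mps-exact} is the exact formula of Ref.~\cite{MB}. For nearest-neighbor terms with partial traces $\hat a_1=\Tr_1\hh$ and $\hat a_2=\Tr_2\hh$,
\begin{equation*}
  w_1=\frac{\Tr[(\hat a_1+\hat a_2)^2]}{d^3},\qquad
  w_2=\frac{\Tr\hh^2}{d^2}-\frac{\Tr\hat a_1^2+\Tr\hat a_2^2}{d^3}.
\end{equation*}
If $\hat a_1=\hat a_2$, this gives
\begin{equation}
  \Gamma=\frac{4}{\chi^2d^4}\big[\Tr\hh^2+2\Tr\hat a_1^2\big]\big[1+\Ord(1/d)\big],
\end{equation}
the asymptotic formula of Ref.~\cite{MB}. That formula should thus be read for equal partial traces and large $d$. Equation~\eqref{eq:mps-exact} needs neither assumption.

\section{Hierarchical TNS}
Let $\Lambda_0,\dotsc,\Lambda_T$ be periodic $D$-dimensional cubic lattices, where each site of $\Lambda_t$ corresponds to a block of $b=m^D\ge2$ sites of $\Lambda_{t-1}$. As in Ref.~\cite{BM}, all sites have dimension $\chi\ge2$. The preparation starts from a product reference state on $\Lambda_T$. Layer $t$ maps each site of $\Lambda_t$ isometrically to its block and then applies a finite-depth circuit of finite-range unitary disentanglers. The arrangement of the disentanglers, called the \emph{layout}, is invariant under block translations and is the same in all layers. A TTNS has no disentanglers.

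In one layer, the diameter of a causal cone changes from $\delta$ to at most $\delta/m+\text{const}$. We can therefore fix $\delta$ so large that the nonempty sets of diameter at most $\delta$, called \emph{small} sets, include the supports of the $\hh_i$ and have small causal cones in every $\Lambda_t$. Let $n$ be the maximal size of a small set. There is a constant $t_0\ge1$ such that these cones do not wrap around the lattice in the layers $t\le T-t_0$. We take $T\ge t_0$.

To define the doubled channel, choose a window $C\subset\mathbb{Z}^D$ such that, for each of its $b$ positions $o$ relative to the blocks, its one-layer causal cone lies in a translate of $C$. An example is three consecutive sites for the binary 1D MERA. By increasing $\delta$, we may assume that $C$ is small. Let $\mathcal{M}_o$ map a density operator on the upper window to the resulting one on the lower window, and let $\Ed:=\frac1b\sum_o\Avg\mathcal{M}_o\otimes\mathcal{M}_o$.

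By Eq.~\eqref{eq:pi}, a disentangler is never blocked and always opens at least one input. Every isometry is unblocked with probability at most $\chi^{1-b}\le1/2$. Below the top layer, it passes and stops with the probabilities
\begin{equation}\label{eq:theta}
  \theta=\frac{\chi^{b-1}(\chi^2-1)}{\chi^{2b}-1}\qquad\text{and}\qquad
  \eps=\frac{\chi^{b-1}-1}{\chi^{2b}-1}.
\end{equation}
In the following, $c$ stands for constants that depend only on the layout and the interaction range.

\begin{theorem}\label{thm:mera}
For each layout and bond dimension, there is a number $\eta$ with $\chi^{-c}\le\eta\le\chi^{1-b}$ such that:

(a) $\eta$ is the eigenvalue of $\Ed$ with the largest modulus after the simple eigenvalue $1$.

(b) For all system sizes and every tensor $v$ in any layer $\tau\le T$,
\begin{equation}\label{eq:main}
  \chi^{-c}\,\bw\,(b\eta)^\tau\le\Var\hg_v\le\chi^{c}\,\bw\,(b\eta)^\tau
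  \qquad\text{and}\qquad \Var\hg_v\le c\,\bw\,\big(b\chi^{1-b}\big)^\tau .
\end{equation}

(c) The mean of $\Var\hg_v$ over the translates of $v$ in layer $\tau$ equals $\Gamma_\tau+\Ord(b^\tau\eta^T)$. Here, $\Gamma_\tau$ does not depend on $T$ or the system size, and the implied constant is also independent of $\tau$.
\end{theorem}

\begin{proof}
\emph{Survival probability.} For a small set $S_0\subset\Lambda_0$, let $S_t\subset\Lambda_t$ be the set of sites opened by the layer-$t$ isometries of $\Cl(S_0)$. The cluster \emph{survives} $t$ layers if $S_t\neq\emptyset$ and none of its tensors in layers $1,\dotsc,t$ is blocked. Let $z_t(S)$ be the probability for this when $S_0$ is a uniformly random translate of $S$, and let $z_t:=z_t(\{0\})$. These numbers are the same in all systems with $T\ge t+t_0$, which defines them for all $t\ge0$. Translating $S_0$ by $m^t$ sites translates $S_t$ by one site. So, given survival and the shape of $S_t$, the position of $S_t$ is again uniform. It is also independent of the draws in higher layers. Hence,
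\begin{equation}\label{eq:markov}
  z_{s+t}(S)=\Ex\big[z_t(S_s);\ \text{the cluster survives $s$ layers}\big].
\end{equation}

As in Eq.~\eqref{eq:union}, if the cluster of $S$ survives, then so does the cluster of one of its sites. Conversely, the cluster of $S$ contains between $1$ and $n$ isometries of the first layer. With probability at least $\kappa:=\theta\eps^{n-1}\ge\chi^{-c}$, one of them passes and the others stop, which leaves a single site. Thus, for $t\ge1$,
\begin{equation}\label{eq:compare}
  \kappa z_t\le\kappa z_{t-1}\le z_t(S)\le|S|\,z_t\le n z_t .
\end{equation}
Inserting this in Eq.~\eqref{eq:markov} gives $\kappa z_sz_t\le z_{s+t}\le nz_sz_t$. Fekete's lemma, applied to $nz_t$ and to $1/(\kappa z_t)$, shows that $\eta:=\lim z_t^{1/t}$ exists and that $\kappa z_t\le\eta^t\le nz_t$. Consequently,
\begin{equation}\label{eq:z}
  \frac\kappa n\,\eta^t\le z_t(S)\le\frac n\kappa\,\eta^t\qquad\text{for all small $S$ and all $t\ge0$.}
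\end{equation}
The bounds on $\eta$ follow from $\kappa z_{t-1}\le z_t\le\chi^{1-b}z_{t-1}$.

\emph{Part (a).} By Eq.~\eqref{eq:rule}, the adjoint of $\Ed$ annihilates $\hP\otimes\hP'$ for distinct strings on $C$, and it fixes $\id\otimes\id$. For $\hP\ne\id$, it maps $\hP\otimes\hP$ to $\sum_{\hP'\ne\id}K_{PP'}\hP'\otimes\hP'$ plus a multiple of the identity, with $K_{PP'}\ge0$. So its nonzero eigenvalues are $1$ and those of $K$. Row $P$ of $K^t$ sums to $z_t(\supp\hP)$. By Eq.~\eqref{eq:z}, the spectral radius of $K$ is $\eta$, and it is an eigenvalue because $K$ is nonnegative.

\emph{Part (b).} Draw $S_0$ with probability proportional to $w(S_0)$. This distribution is translation invariant, and Eq.~\eqref{eq:perc} reads
\begin{equation}\label{eq:random}
  \Var\hg_v=2\bw\,|\Lambda_0|\,\Pr\big[\Cl(S_0)\text{ is free and contains }v\big].
\end{equation}
The event requires survival for $t:=\max(\tau-t_0,0)$ layers. Condition on this and on the shape of $S_t$. Of the $|\Lambda_t|$ equally likely positions of $S_t$, at least one and at most $c$ have $v$ in their causal cone. For each of these, the cone has at most $c$ tensors in layers $t+1,\dotsc,\tau$. The event certainly occurs if the layer-$\tau$ isometries among them stop and all the others open all their inputs. By Eq.~\eqref{eq:pi}, this has probability at least $\chi^{-c}$. With Eq.~\eqref{eq:z} and $|\Lambda_0|/|\Lambda_t|=b^t$, the variance is therefore within a factor $\chi^{c}$ of $\bw(b\eta)^t$, and hence of $\bw(b\eta)^\tau$.

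For the last bound in Eq.~\eqref{eq:main}, note that at most $cb^\tau$ translates of a small set have $v$ in their causal cone. A cluster that contains $v$ meets an isometry in each of the layers $1,\dotsc,\tau$. In each of them, it avoids blocking with conditional probability at most $\chi^{1-b}$.

\emph{Part (c).} Let $\nu\le c$ be the number of translates of $v$ in $\Cl(S_0)$. By Eq.~\eqref{eq:random}, the mean variance is $2\bw\,b^\tau\,\Ex[\nu;\,\Cl(S_0)\text{ is free}]$. For $\tau\le t\le T-t_0$, let $\Gamma_\tau^{(t)}$ be the same expression with the additional condition $S_t=\emptyset$. It involves only the first $t$ layers and is independent of the system size. It increases with $t$. Dropping the condition, or imposing it in any higher layer instead, adds only clusters that survive $t$ layers. By Eq.~\eqref{eq:z}, these contribute $\Ord(b^\tau\eta^t)$. So $\Gamma_\tau:=\lim_t\Gamma_\tau^{(t)}$ exists, and the choice $t=T-t_0$ proves the claim for $\tau\le T-t_0$. Letting $T\to\infty$ shows that $\Gamma_\tau$ obeys the bounds \eqref{eq:main}. For $\tau>T-t_0$, both $\Gamma_\tau$ and the mean variance are therefore $\Ord(b^\tau\eta^T)$.
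\end{proof}

For fixed $\tau$, Eq.~\eqref{eq:main} places $\Var\hg_v/\bw$ between two decaying powers of $\chi$, uniformly in the system size. As $\tau\le\log_b|\Lambda_0|$, even the variance in the top layer is only polynomially small in the system size. There are no barren plateaus.

\section{Decay factors for MERA and TTNS}
Let $k\ge1$ be the number of first-layer isometries in the cluster of a uniformly random site. Given $k$, the probability that none of them is blocked and $|S_1|=1$ is $k\theta\eps^{k-1}$. The expectation of $|S_1|$, restricted to the event that none is blocked, is $k\theta(\theta+\eps)^{k-1}$. Using Eq.~\eqref{eq:markov} with $s=1$ and $z_t(S_1)\le|S_1|z_t$, the averages of these two numbers bound $z_{t+1}/z_t$ from below and above. Therefore,
\begin{equation}\label{eq:sandwich}
  \theta\;\Ex\big[k\,\eps^{k-1}\big]\le\eta\le\theta\;\Ex\big[k\,(\theta+\eps)^{k-1}\big]\le\theta,
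\end{equation}
where the last step uses $\theta+\eps\le1/2$.

\emph{TTNS.} Here, $k=1$, and so $\eta=\theta$ for every branching ratio and spatial dimension. In particular,
\begin{equation}
  \eta=\frac{\chi}{1+\chi^2}\quad(b=2),\qquad \eta=\frac{\chi^2}{1+\chi^2+\chi^4}\quad(b=3).
\end{equation}

\emph{Ternary 1D and nonary 2D MERA.} In these layouts \cite{Evenbly}, no disentangler acts on the central site of a block. Every other site belongs to one disentangler, which joins at least two blocks. By Eq.~\eqref{eq:pi}, a disentangler opens all its inputs with probability $1-\Ord(\chi^{-2})$. Thus, $\Pr[k=1]=1/b+\Ord(\chi^{-2})$. The values $k\ge2$ contribute $\Ord(\chi^{1-b})=\Ord(\chi^{-2})$ to both expectations in Eq.~\eqref{eq:sandwich}. With $\theta=\chi^{1-b}[1+\Ord(\chi^{-2})]$, we obtain
\begin{equation}
  \eta=\frac1{3\chi^2}+\Ord(\chi^{-4})\quad(b=3),\qquad
  \eta=\frac1{9\chi^8}+\Ord(\chi^{-10})\quad(b=9).
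\end{equation}

\emph{Binary 1D MERA.} Here, a two-site disentangler straddles each block boundary. To find $\eta$ exactly, we follow the swap $\chi^{-\ell}\sum_P\hP\otimes\hP$ of an interval of $\ell$ sites, where the sum runs over all strings on the interval. Every tensor has two outputs, and it maps the swap of both outputs to $\hF_{\rm in}$. By Eq.~\eqref{eq:rule}, it maps the swap of one output, on average, to
\begin{equation}\label{eq:wall}
  \frac{\id+(\chi^2-1)\hQ_u}{\chi}=x\,(\id+\hF_{\rm in})\qquad\text{with}\qquad x:=\frac{\chi}{1+\chi^2}.
\end{equation}
This is the well-known domain-wall rule \cite{Nahum}: an end of the interval that cuts a tensor moves to either side of it with weight $x$.

Sum over the two positions of an interval with $\ell=1,2,3$ sites, and omit the empty interval. The disentanglers turn it into the inputs of $j=1,2$ adjacent disentanglers with weight $G_{\ell j}$. The isometries turn these into an interval of $\ell'$ sites with weight $W_{j\ell'}$. Equation~\eqref{eq:wall} gives
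\begin{equation}
  G=\begin{pmatrix}2x&0\\1+2x^2&x^2\\2x&2x\end{pmatrix},\qquad
  W=x^2\begin{pmatrix}2&1&0\\1&2&1\end{pmatrix},\qquad
  WG=x^2\begin{pmatrix}1+4x+2x^2&x^2\\2+4x+4x^2&2x+2x^2\end{pmatrix}.
\end{equation}
Indeed, an interval of odd length cuts one disentangler in either position. An interval of length two cuts none in one position and two in the other. Afterwards, both ends always cut an isometry.

With $z_t(\emptyset):=0$, the positive numbers $y_t(\ell):=\chi^{-\ell}\sum_Pz_t(\supp\hP)$ hence obey $2y_{t+1}=GWy_t$. The matrix $WG$ has the eigenvector $(1,2)^{\mathsf T}$ with eigenvalue $\lambda=x^2(1+2x)^2$. So $G\,(1,2)^{\mathsf T}$ is a positive eigenvector of the nonnegative matrix $GW$. As $y_0$ lies between two positive multiples of it, $y_t=\Theta\big((\lambda/2)^t\big)$. Since $y_t(1)=(\chi-1/\chi)\,z_t$, we conclude that
\begin{equation}\label{eq:binary}
  \eta=\frac{x^2(1+2x)^2}{2}=\frac{\chi^2(1+\chi)^4}{2(1+\chi^2)^4}.
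\end{equation}

The same matrix gives the subleading term for three-site interactions. By its trace, the other eigenvalue of $WG$ is $2x^3$. Let $M$ be the transition matrix for the shapes of the nonempty subsets of three consecutive sites. It has rank at most two, because a step depends only on whether one or two disentanglers are met. On the span of the three interval swaps, it acts as $GW/2$. So $M$ is diagonalizable with the nonzero eigenvalues $\eta$ and $x^3$. By the Markov property, $\Gamma_\tau$ is a matrix element of $(2M)^{\tau-1}$ between fixed vectors. For $\tau\ge2$, it is therefore a linear combination of $(2\eta)^\tau$ and $(2x^3)^\tau$. The second term is smaller than the correction $\Ord\big((2\lambda_3)^\tau\big)$ with $2\lambda_3=x^2(1+2x)$ stated in Ref.~\cite{MB}.

\section{Discussion}
The results of Miao and Barthel follow from one Haar integral, a union bound, and Fekete's lemma. Because the sum \eqref{eq:perc} has no negative terms, there are no cancellations to exclude. Because all small sets survive with comparable probabilities, we need not check that the doubled channel is diagonalizable, or that the Hamiltonian overlaps with its first excitation. For the same reason, Theorem~\ref{thm:mera} holds for each tensor, and $\eta$ is the same for every finite-range Hamiltonian.

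Equation~\eqref{eq:sandwich} also shows that, for given $b$ and $\chi$, no layout has a larger $\eta$ than the TTNS. This supports the proposal of Ref.~\cite{MB} to optimize the tree before switching on the disentanglers.

The proof relies on the tensors being independent and Haar distributed. It does not address the homogeneous and Trotterized networks that Ref.~\cite{MB} examines numerically.

\end{document}
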